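# ONE TRIANGLE BIT IS THE DECIDABLE LIMIT OF HOMOMORPHISM-EXISTENCE FEATURES FOR BOUNDED GNNS WITH MAX READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Aggregate-combine GNNs pass the Weisfeiler-Leman (WL) barrier once they are told whether certain substructures exist. The l-div framework supplies such bits on edges, and proposes to judge a model's competence through its modal logic. We determine when this can be done by an algorithm. We work on finite undirected graphs of unrestricted degree. We consider all features that test for a homomorphism from one of finitely many connected, unlabeled, rooted patterns. The logic is graded modal logic with a global modality, which matches GNNs with bounded counting and max readout.

First, the 2-div logic, which knows whether each edge lies on a triangle, is decidable although it goes beyond 1-WL. Its satisfiability problem is NEXPTIME-complete with thresholds in unary. Second, it is the largest decidable logic of this kind: any finite set of such features either yields a fragment of it or makes satisfiability undecidable. The same boundary governs whether one can decide that a plain GNN is competent for a task written in the logic. Without readout, the l-div logic is decidable exactly for $l\le3$ when its bits refer to walks, and exactly for $l\le2$ when they refer to simple paths.

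## 1 INTRODUCTION

Graph neural networks (GNNs) are a standard tool for learning on molecules, social networks and knowledge graphs. Most are aggregate-combine GNNs (AC-GNNs), whose distinguishing power is bounded by the 1-WL test (Xu et al., 2019; Morris et al., 2019). In particular, they cannot tell whether a node lies on a triangle.

The paper *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic* (Anonymous) removes this obstacle with very little information. It divides the neighbors of a node according to the existence of connections of lengths $2,\dots,l$, and introduces a matching l-div graded modal logic. Its stated aim is to find out whether a model is competent for a task. It gives no algorithm for reasoning in the logic. We ask for which enhancements such an algorithm exists.

Three directions of earlier work are close to this question.

(1) *Logics for GNNs.* Barceló et al. (2020) connected AC-GNNs with graded modal logic. Cuenca Grau et al. (2026) gave exact correspondences for bounded aggregation, and Luo & Virtema (2026) extended them to substructure templates. These results concern expressive power.

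(2) *Verification.* Decision procedures are known for several message-passing models and logics within 1-WL (Nunn et al., 2024; Benedikt et al., 2024; 2026). Soeteman et al. (2026) prove undecidability for a model with node identifiers.

(3) *Logics that see cycles.* Guarded negation logic can describe triangles and is decidable, but has no counting (Bárány et al., 2015). Description logics that count along compositions and intersections of relations are undecidable (Baader & Sattler, 1999).

The last result suggests that counting, symmetric edges and a triangle test together should encode a grid. We show that their combination is decidable, and that no stronger set of existence features is. The reason for decidability is that an edge can demand only one triangle. Every triangle that is really needed therefore has an edge of its own.

Our main contributions, all for finite undirected graphs, are as follows.

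(1) Satisfiability of 2-div graded modal logic with unary thresholds is NEXPTIME-complete, with or without the global modality (Theorem 4.1). Deciding whether a plain GNN can perform a task written in it is coNEXPTIME-complete (Theorem 4.2).

(2) In the presence of the global modality, we classify every finite set of existence features, as defined in Section 2. An explicit condition on the patterns separates the decidable cases from the undecidable ones, and the 2-div logic contains every decidable case (Theorem 5.1).

(3) We locate the boundary in the l-div hierarchy itself, without readout (Theorem 6.1).

## 2 A CLASSIFICATION OF EXISTENCE FEATURES

Graphs are finite, nonempty, simple and undirected. Nodes carry sets of proposition letters. Homomorphisms preserve edges and ignore letters. Cycles need not be induced.

**Definition 2.1** (Existence Feature). *A pattern $(F,x,y)$ is a connected unlabeled graph with two roots, possibly equal. An existence feature $q$ is a finite nonempty set of patterns. It holds of a pair $(s,t)$ in $G$ if some pattern of $q$ has a homomorphism to $G$ with $x\mapsto s$ and $y\mapsto t$.*

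Equal roots give node features, adjacent roots give edge features, and other roots give new channels for messages. The edge relation $E$ is a feature. For $t\ge2$, let $W_t$ be the cycle of length $t+1$ rooted at an edge. It holds of the edges whose ends are joined by a walk of length $t$. The *triangle bit* is $\triangle=W_2$.

**Definition 2.2** (Reduced Feature). *A feature is reduced if none of its patterns maps to another, and every endomorphism of each pattern is an automorphism. All these maps are required to preserve both roots.*

An equivalent reduced feature is computed by taking cores and deleting redundant patterns. We assume from now on that features are reduced.

**Definition 2.3** (Tame Feature). *A pattern $(F,x,y)$ is tame if*

1. *$F$ contains neither $K_4$ nor a cycle of length at least 5, and*
2. *either $x=y$, or $xy$ is an edge and no 4-cycle contains both $x$ and $y$.*

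*A feature is tame if all its patterns are tame. Otherwise it is wild.*

For example, $\triangle$ and "this node is within distance $d$ of a triangle" are tame. The features $W_4$, "this node lies in a $K_4$" and "these nodes are joined by a walk of length 2" are wild.

## 3 GRADED MODAL LOGIC WITH EXISTENCE FEATURES

### 3.1 INTRODUCTION OF THE LOGIC

For a finite set $\mathcal F$ of features, the logic $\mathrm{GML}[\mathcal F]$ is given by

$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_\rho^{\ge n}\varphi\mid\exists\varphi. \tag{1}$$

A *division* $\rho$ is a conjunction of members of $\mathcal F\cup\{E\}$ and their negations, with at least one unnegated member. The formula $\Diamond_\rho^{\ge n}\varphi$ holds at $s$ if at least $n$ nodes $t$ with $\rho(s,t)$ satisfy $\varphi$. Thresholds $n\ge1$ are written in unary, and we omit $n=1$ and $\rho=E$.

The global modality $\exists\varphi$ says that some node satisfies $\varphi$. A formula without it is *local*. The l-div graded modal logic has the expressive power of local $\mathrm{GML}[W_2,\dots,W_l]$. A formula is *satisfiable* if it holds at a node of some finite graph.

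An $\mathcal F$-GNN starts from the letters, applies a fixed number of layers

$$h_s^{(i)}=\mathrm{COMBINE}^{(i)}\Big(h_s^{(i-1)},\ \big(\mathrm{AGGREGATE}^{(i)}_\rho\{\!\{h_t^{(i-1)}:\rho(s,t)\}\!\}\big)_\rho,\ \max_{t\in V}h_t^{(i-1)}\Big), \tag{2}$$

and then classifies each node. The last argument is the componentwise *max readout*. The network is *bounded* if its functions are computable maps on rational data, and its aggregators see multiplicities only up to a given constant. Examples of such aggregators are max and the sum of the $c$ largest entries. A *plain GNN* has $\mathcal F=\emptyset$ and arbitrary functions. A network *captures* a formula if they agree at every node of every graph.

**Proposition 1** (after Barceló et al., 2020; Cuenca Grau et al., 2026). *Bounded $\mathcal F$-GNNs and $\mathrm{GML}[\mathcal F]$ formulas translate effectively into each other. Networks without readout correspond to local formulas.*

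This leads to two algorithmic questions about a given $\varphi\in\mathrm{GML}[\mathcal F]$:

1. **Satisfiability.** Is $\varphi$ satisfiable? Checking that a bounded network performs a specified task reduces to this question.
2. **Competence.** Does some plain GNN capture $\varphi$, so that the enhancement is unnecessary for this task?

### 3.2 LOGIC OF TAME FEATURES

**Theorem 3.1.** *Fix a finite set $\mathcal F$ of tame features. Every $\mathrm{GML}[\mathcal F]$ formula translates into an equivalent $\mathrm{GML}[\triangle]$ formula. The translation takes polynomial time if equal subformulas are shared.*

All proofs are given in Appendix A.

## 4 DECISION ALGORITHM FOR 2-DIV LOGIC

The usual unraveling into trees destroys triangles. Instead we delete one edge from each needed triangle and record it at the opposite corner. What remains can be unraveled freely.

**Definition 4.1** (Blueprint). *A blueprint consists of:*

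- *a finite nonempty multigraph, its skeleton, in which loops are allowed and each edge is red or blue; each half-edge $h$ has a home node $o(h)$ and an opposite half-edge $\bar h\ne h$;*
- *a symmetric irreflexive relation $L$ between red half-edges with the same home, such that for each red $h$, at least one of $h,\bar h$ has an $L$-partner.*

*The contacts of a node $s$ are:*

- *each $h$ with $o(h)=s$; it has the color of $h$ and target $o(\bar h)$;*
- *each pair $(h,g)$ with $o(h)=s$ and $L(\bar h,g)$; it is red and has target $o(\bar g)$.*

Red stands for $\triangle$ and blue for $E\wedge\neg\triangle$. Each division of $\mathrm{GML}[\triangle]$ thus admits a subset of the two colors.

**Definition 4.2** (Blueprint for a Formula). *A blueprint for $\varphi$ also labels each node with a set of subformulas of $\varphi$. Some label contains $\varphi$, and the labels obey the truth conditions for $\top,\neg,\wedge,\exists$. A subformula $\Diamond_\rho^{\ge n}\psi$ labels $s$ exactly when at least $n$ contacts of $s$ have a color admitted by $\rho$ and a target labeled $\psi$.*

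Different contacts count separately even if they have the same target.

**Lemma 4.1.** *A formula of $\mathrm{GML}[\triangle]$ is satisfiable if and only if it has a blueprint.*

Having the same home is an equivalence relation, and all the other conditions need only two variables. We can therefore use the following result.

**Proposition 2** (Pratt-Hartmann, 2014). *Finite satisfiability of two-variable first-order logic with counting, with one distinguished binary predicate interpreted as an equivalence, is NEXPTIME-complete.*

**Theorem 4.1.** *Satisfiability of $\mathrm{GML}[\triangle]$ is NEXPTIME-complete. Hardness holds already for local formulas.*

Let $\varphi^0\in\mathrm{GML}[\emptyset]$ be obtained from $\varphi$ by reading $\triangle$ as the empty relation.

**Theorem 4.2.** *A plain GNN captures $\varphi\in\mathrm{GML}[\triangle]$ if and only if $\varphi$ is equivalent to $\varphi^0$. Deciding this is coNEXPTIME-complete.*

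## 5 LIMIT OF THE NEIGHBOR DIVISION FRAMEWORK

Every wild feature can force two adjacent nodes to have equally many neighbors of prescribed kinds. This suffices to pass counters along a path.

**Lemma 5.1.** *For every wild feature $q$ there is a fixed $\gamma\in\mathrm{GML}[q]$ with the following property. From a two-counter machine $M$ one can compute $\mu_M\in\mathrm{GML}[\emptyset]$ such that:*

1. *if $M$ does not halt, then $\gamma\wedge\mu_M$ is unsatisfiable;*
2. *if $M$ halts, then $\gamma\wedge\mu_M$ is satisfiable and no plain GNN captures it.*

**Theorem 5.1** (Main Theorem). *For every finite set $\mathcal F$ of existence features, the following are equivalent:*

1. *Satisfiability of $\mathrm{GML}[\mathcal F]$ is decidable.*
2. *The competence problem for $\mathrm{GML}[\mathcal F]$ is decidable.*
3. *Every feature in $\mathcal F$ is tame.*
4. *Every $\mathrm{GML}[\mathcal F]$ formula is equivalent to a $\mathrm{GML}[\triangle]$ formula.*

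*When these hold, satisfiability is in NEXPTIME and competence is in coNEXPTIME.*

**Corollary 5.1.** *Whether a given bounded $\mathcal F$-GNN with max readout captures a given $\mathrm{GML}[\mathcal F]$ formula is decidable if and only if every feature in $\mathcal F$ is tame. The same holds for equivalence of two such networks.*

## 6 THE ROLE OF READOUT AND COUNTING

The l-div networks have no readout. The l-div paper defines their bits by paths, but computes them by matrix powers, which detect walks. We settle both readings.

**Theorem 6.1.** *Let $l\ge2$. Satisfiability of l-div graded modal logic, without the global modality, is decidable exactly for $l\le3$ when the bits refer to walks. It is decidable exactly for $l=2$ when they refer to simple paths.*

The use of existence rather than counts is essential.

**Theorem 6.2.** *Adding the edge relation "lies on at least two triangles" to $\mathrm{GML}[\emptyset]$ makes satisfiability undecidable.*

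Our undecidability proofs use nodes of unbounded degree, and we do not classify the bounded-degree case. We also leave open whether $\mathrm{GML}[\triangle]$ stays decidable with a counting global modality.

## A PROOFS

### A.1 PROOFS OF GRADED MODAL LOGIC WITH EXISTENCE FEATURES

**Proof of Proposition 1.** Given a formula, use one Boolean coordinate per subformula. The combine function handles the connectives, a bounded sum handles $\Diamond_\rho^{\ge n}$, and the readout handles $\exists$.

Conversely, we compute for each layer a finite list containing all its possible vectors, and a formula defining each. A node's next vector is determined by its current vector, the capped multiplicities of listed vectors in each division, and the set of listed vectors occurring in the graph. There are finitely many possibilities, and each is described by a formula. ∎

**Lemma A.1.** *Let $F$ be connected, with no $K_4$ and no cycle of length at least 5, and let $x\in V(F)$. Then $F$ is 3-colorable. The property of a node $s$ that $F$ maps to $G$ with $x\mapsto s$ is defined by a local $\mathrm{GML}[\triangle]$ formula.*

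*Proof.* A proper subdivision of $K_4$ has a cycle of length at least 5. So $F$ has no subdivision of $K_4$, and hence no $K_4$ minor. Every minor of $F$ is therefore 3-colorable (Dirac, 1952).

If $F$ is a single vertex, take $\top$. If it is bipartite with an edge, take $\Diamond\top$. Otherwise it has an odd cycle, and all its odd cycles are triangles. Let $d$ be the distance from $x$ to the nearest triangle vertex. We claim that $\Diamond\cdots\Diamond\Diamond_\triangle\top$, with $d$ plain diamonds, defines the property.

The formula is clearly necessary. For sufficiency, it is enough to map $F$ to the graph consisting of a path $p_0\dots p_d$ and a triangle at $p_d$, with $x\mapsto p_0$.

No edge joins two vertices at the same distance $k\le d$ from $x$. Such an edge would give an odd cycle, hence a triangle, through a vertex at distance less than $k$. Contract the ball of radius $d$ around $x$ to one vertex. Map the resulting minor to the triangle, sending that vertex to $p_d$. Use this map outside the ball, and send the vertices at distance $k\le d$ to $p_k$. This is a homomorphism. ∎

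**Proof of Theorem 3.1.** Consider a tame pattern.

- If $x=y$, it defines $s=t\wedge\delta(s)$, with $\delta$ given by Lemma A.1.
- If $xy$ is a bridge, it defines $E(s,t)\wedge\delta_1(s)\wedge\delta_2(t)$, by Lemma A.1 applied to the two sides.
- Otherwise $xy$ lies on a cycle, which must be a triangle. Since $F$ is 3-colorable, it retracts onto this triangle, so the pattern defines $\triangle$.

Thus a division relates only equal or adjacent nodes. Whether it holds of $(s,t)$ depends only on a fixed list of formulas $\delta$ at $s$ and $t$, and on which of $s=t$, $\triangle$, $E\wedge\neg\triangle$ holds. To translate $\Diamond_\rho^{\ge n}\psi$, take a disjunction over the truth values of the $\delta$'s at $s$, and over the ways of splitting $n$ among these three relations. This adds polynomially many subformulas. ∎

### A.2 PROOFS OF THE DECISION ALGORITHM

A *cover* of a multigraph is a multigraph with a surjective map onto it that preserves labels, homes and opposites, and is bijective on the half-edges at each node. By induction on layers, a plain GNN gives the same output at a node of a cover and at its image. The next fact is standard; see Otto (2004) for its use in modal logic.

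**Lemma A.2.** *For every $k$, every finite multigraph has a finite cover of girth greater than $k$.*

*Proof.* Free groups are residually finite. So there is a finite group $\Lambda$, with a generator $g_e$ for each edge $e$, in which no nonempty reduced word of length at most $k$ is trivial. Orient the edges. Use nodes $V\times\Lambda$, and lift an edge $e$ from $s$ to $t$ to the edges from $(s,g)$ to $(t,gg_e)$. A cycle, including a loop or a double edge, spells a trivial reduced word of the same length. ∎

**Proof of Lemma 4.1.** ($\Rightarrow$) Let $\varphi$ hold at a node of $G$. Color an edge red if it lies on a triangle, and blue otherwise. Choose an inclusion-minimal family $\mathcal T$ of triangles covering all red edges. By minimality, each member has an edge that lies in no other member. Choose one such edge and call it the *base* of that triangle.

Let the skeleton consist of all edges that are not bases. If $stw\in\mathcal T$ has base $st$, then neither $ws$ nor $wt$ is a base, because a base lies in no other member of $\mathcal T$. Relate their half-edges at $w$ by $L$.

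Every red skeleton edge lies in a member of $\mathcal T$, so one of its half-edges has an $L$-partner. Every base comes from exactly one $L$-pair. Hence the contacts of a node correspond bijectively to its neighbors in $G$, with the correct colors. Labeling each node with its true subformulas gives a blueprint for $\varphi$.

($\Leftarrow$) Take a cover of the skeleton with girth at least 6. Lift the labels and colors, and lift $L$ at each node. The result is again a blueprint for $\varphi$. Form $G$ from its skeleton by adding, for each pair $L(h,g)$, a red edge between $o(\bar h)$ and $o(\bar g)$. Take the letters from the labels.

The contacts of $s$ are distinct non-backtracking skeleton walks of length 1 or 2 from $s$. By the girth bound, their targets are distinct and differ from $s$. So $G$ is simple, and contacts correspond bijectively to neighbors.

Every added edge lies on a triangle by construction. So does every red skeleton edge, since one of its half-edges has an $L$-partner.

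Suppose that a blue edge $e$ lies on a triangle. Each of the other two sides is either another skeleton edge or can be replaced by two red skeleton edges. The ends of $e$ are then joined by a skeleton walk of length at most 4 that avoids $e$. This gives a skeleton cycle of length at most 5, a contradiction.

Thus the red edges are exactly the $\triangle$-edges. By induction on subformulas, the labels agree with truth in $G$. ∎

**Proof of Theorem 4.1.** *Upper bound.* We describe blueprints for $\varphi$ in the logic of Proposition 2. The elements are the nodes and half-edges. Each class of the equivalence $\sim$ contains exactly one node, which is the home of the other elements of the class. A symmetric irreflexive relation pairs each half-edge with exactly one opposite half-edge, of the same color. The conditions on $L$, including $L\subseteq{\sim}$, use two variables.

For each subformula $\psi$, a unary predicate $A_\psi$, constant on classes, records the label. The conditions for $\top,\neg,\wedge,\exists$ and the occurrence of $\varphi$ are immediate. Let $B_\psi(h)$ say that $A_\psi(\bar h)$ holds. For $\theta=\Diamond_\rho^{\ge n}\psi$, define unary predicates on half-edges as follows:

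- $C_0(h)$ holds if $\rho$ admits the color of $h$ and $B_\psi(h)$ holds;
- for $1\le k\le n$, $C_k(h)$ holds if $\rho$ admits red and $\bar h$ has at least $k$ $L$-partners satisfying $B_\psi$.

These definitions use two variables and counting. The contact condition for $\theta$ is

$$A_\theta(s)\iff\sum_{k=0}^n\big|\{h\sim s:C_k(h)\}\big|\ge n. \tag{3}$$

To express it, introduce predicates $S_{k,j}$ for $0\le k,j\le n$, saying that the terms up to $k$ sum to at least $j$. The case $k=0$ is one counting quantifier, and for $k\ge1$,

$$S_{k,j}(s)\iff\bigvee_{i=0}^{j}\Big(S_{k-1,j-i}(s)\wedge\exists^{\ge i}h\,\big(h\sim s\wedge C_k(h)\big)\Big). \tag{4}$$

The sentence has size polynomial in the thresholds and the number of distinct subformulas. It has a finite model exactly when $\varphi$ has a blueprint. Lemma 4.1 and Proposition 2 give the bound.

*Lower bound.* It is NEXPTIME-hard to decide whether a tile system tiles the torus $\mathbb Z_{2^n}^2$ with a given initial word, where $n\ge2$ is in unary (Börger et al., 1997). We adapt the torus encoding of Tobies (2000).

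Nodes are *hubs* or *cells*. A cell carries one tile and binary coordinates $(i,j)$. Our local formula says the following at a node $s$:

1. The node $s$ is a hub. Its neighbors are cells, and exactly one of them has coordinates $(0,0)$.
2. Each neighbor of $s$, with coordinates $(i,j)$, has exactly one hub neighbor and exactly four cell neighbors, one for each of $(i\pm1,j)$ and $(i,j\pm1)$. Its tile is compatible with theirs and with the initial word. All its edges lie on triangles.
3. For each cell within distance 2 of $s$, all adjacent cells have the opposite parity of $i+j$.

The formula has polynomial size. The four directions are distinguished by coordinates modulo 4, and increments are specified bit by bit. A tiled torus with a hub joined to every cell is a model.

Conversely, let $c$ be a neighbor of $s$, and let $c'$ be a cell adjacent to $c$. By parity, the third vertex of a triangle on $cc'$ is a hub, so it is $s$. Hence $c'$ is adjacent to $s$. Among the neighbors of $s$, the classes with adjacent coordinates are therefore perfectly matched. All classes have size one by condition 1, and they form a tiled torus. ∎

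**Proof of Theorem 4.2.** Suppose that a plain GNN captures $\varphi$. Then both $\varphi$ and $\varphi^0$ are invariant under covers. They agree on triangle-free graphs, and every graph has a triangle-free cover by Lemma A.2. So they are equivalent. The converse follows from Proposition 1, and the upper bound from Theorem 4.1.

The tiling formula is false on triangle-free graphs. It is therefore captured by a plain GNN exactly when it is unsatisfiable, which gives hardness. ∎

### A.3 PROOFS OF THE LIMIT OF THE FRAMEWORK

We first show that forcing one kind of cycle to close suffices for undecidability. We then show that every wild feature can force this.

**Gadgets.** A *gadget* is a graph $\Gamma$ with a cycle $Z$, made of a path $u,a,b,v$ and a path $R$ from $v$ back to $u$. Each vertex of $\Gamma$ is declared *shared* or *private*. The vertices $a,b$ are shared, and all vertices of $R$, including $u,v$, are private. Vertices other than $u,a,b,v$ are *inner*.

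For each of the six pairs $\kappa=(i,j)$ with $i\in\mathbb Z_6$ even and $j=i\pm1$, take a copy $\Gamma_\kappa$. Form a graph $Q$ by the identifications

$$a_\kappa=O_i,\qquad u_\kappa=T_i,\qquad b_\kappa=O_j,\qquad v_\kappa=T_j. \tag{5}$$

We use the vertices of $Q$ as letters, and from now on *color* means such a letter. A graph is *$Q$-shaped* if each node has exactly one color, adjacent nodes have adjacent colors, and:

> **(U)** No node has two neighbors of the same color, except that a node of a shared color may have many neighbors of a private color.

This is expressible in $\mathrm{GML}[\emptyset]$. Nodes colored $O_k$ are *owners*, and nodes colored $T_k$ are *tokens*. The tokens of an $O_k$-node are its $T_k$-neighbors.

A *lift* of a path or cycle of $Q$ is a path or cycle with that sequence of colors. A *$\kappa$-rung* is a lift of $R_\kappa$. It is *closed* if it extends to a lift of $Z_\kappa$. By (U), a token is an end of at most one $\kappa$-rung.

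A *standard graph* is built as follows.

- Take owners $o_0,\dots,o_N$, where $o_n$ has color $O_{n\bmod6}$. Give each its own set of tokens.
- On each consecutive pair of owners, place one copy of the shared part of the appropriate $\Gamma_\kappa$.
- Choose a partial matching between the tokens of each consecutive pair. On each matched pair of tokens, place a copy of the private part, and join it to the shared copy as in $\Gamma_\kappa$.

Standard graphs are $Q$-shaped. Their rungs correspond to the matched pairs, and each rung lies in a full copy of $\Gamma_\kappa$.

A *test* for the gadget is a family of formulas $\chi_\kappa$ such that:

> **(T1)** In a standard graph, $\chi_\kappa$ holds at the $u_\kappa$-end of every $\kappa$-rung.
>
> **(T2)** In a $Q$-shaped graph, every $u_\kappa$-node satisfying $\chi_\kappa$ lies on a lift of $Z_\kappa$.

Given a test, let $\gamma$ say that the graph is $Q$-shaped and that $\chi_\kappa$ holds at the $u_\kappa$-end of every $\kappa$-rung. Standard graphs satisfy $\gamma$. In every model of $\gamma$ all rungs are closed, by (T2) and the uniqueness of rungs.

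**Lemma A.3.** *If a gadget has a test, then $\gamma$ has the property stated in Lemma 5.1.*

*Proof.* The machine $M$ starts with zero counters. By prefixing two increments and two decrements, we may assume that its run begins with two increments.

Each owner carries one state of $M$. Each token carries one counter index, and may carry the marks *new* and *last*. The *successor* of an $O_k$-node is its $O_{k+1}$-neighbor. Rungs run *forward* from $T_k$ to $T_{k+1}$. The formula $\mu_M$ says:

- **(M1)** Some $O_0$-node has the initial state, no tokens, and no $O_5$-neighbor.
- **(M2)** Each owner in a non-halting state has a successor, in the state prescribed by its instruction. Zero tests are read from the owner's tokens. If the instruction increments counter $c$, the successor has exactly one new token, of index $c$; otherwise it has none. If it decrements a nonzero counter $c$, the owner has exactly one last token, of index $c$; otherwise it has none.
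- **(M3)** Each non-last token has a forward rung, and each non-new token has a backward rung. Each rung leads forward from a non-last token to a non-new token with the same index.

These conditions are expressible in $\mathrm{GML}[\emptyset]$.

Suppose that $\gamma\wedge\mu_M$ has a model. Since rungs are closed, (U) and (M3) give an index-preserving bijection between the non-last tokens of an owner and the non-new tokens of its successor. The successive owners starting from (M1) therefore encode the run of $M$, with counter values equal to numbers of tokens. No owner repeats, because predecessors are unique and the first owner has none. The graph is finite, so the run reaches a halting state.

Conversely, a halting run gives a standard graph satisfying $\mu_M$, with all tokens of the final owner marked last. It has a rung, since the run starts with two increments. A cover of girth greater than $|Z|$ has a rung that is not closed, so it falsifies $\gamma$. Thus $\gamma\wedge\mu_M$ is not invariant under covers, and no plain GNN captures it. ∎

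**Lemma A.4.** *For every wild feature $q$, some gadget has a test in $\mathrm{GML}[q]$.*

*Proof.* Fix a pattern $(F,x,y)\in q$ that is not tame. Each gadget below comes with a homomorphism to $F$. This induces a homomorphism $r$ from $Q$, and hence from any $Q$-shaped graph $G$, to $F$. We call $r(s)$ the *role* of $s$. A *section* is a homomorphism $\sigma:F\to G$ with $r\circ\sigma=\mathrm{id}$. We use two observations.

*Sections.* If $s,t$ have roles $x,y$, then $q(s,t)$ holds exactly when a section passes through both. Indeed, let $f$ map a pattern of $q$ to $(G,s,t)$. Then $r\circ f$ maps that pattern to $(F,x,y)$. Since $q$ is reduced, the pattern is $(F,x,y)$ itself and $r\circ f$ is an automorphism. So $f\circ(r\circ f)^{-1}$ is the required section. The converse is clear. This use of cores is standard, as in Grohe (2007).

*Tracking.* Let $z$ be inner, and let $z'$ be its only neighbor in $\Gamma$ with role $r(z')$. Suppose that $z$ is private or $z'$ is shared. Then a section through a $z_\kappa$-node also passes through a $z'_\kappa$-neighbor of that node, and this neighbor is unique by (U).

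We distinguish four cases. Unless stated otherwise, only $a,b$ are shared. In proving (T2), we write $\tilde u$ for the token at which $\chi_\kappa$ holds.

**Case 1: $F$ has a cycle $Z$ of length at least 5.** Take a shortest path from $x$ to $Z$, ending at $c$. Choose four consecutive vertices $u,a,b,v$ of $Z-c$, and let $\Gamma=F$. Let $P$ run from $u$ along $R$ to $c$, and then to $x$. The formula $\chi_\kappa$ says that $P_\kappa$ has a lift starting here, whose last node has a $q$-successor of role $y$.

Condition (T1) is clear. For (T2), take a section through that last node. Track it back to $c$, and then along $R$ in both directions. It passes through a $\kappa$-rung starting at $\tilde u$. The only color of role $a$ adjacent to $T_i$ is $O_i$, and the only color of role $b$ adjacent to $T_j$ is $O_j$. So the section maps $Z$ to a lift of $Z_\kappa$.

**Case 2: $x\ne y$, and a 4-cycle contains both.** Name this cycle $Z=uabv$, so that $x=u$ and $y\in\{b,v\}$. Take $\Gamma=F$ and $\chi_\kappa=\Diamond_q\,y_\kappa$.

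Condition (T1) is clear. For (T2), take a section through $\tilde u$ and a $y_\kappa$-node. Its node of role $a$ has color $O_i$. Its nodes of roles $b,v$ are adjacent, so their colors have the same index, which must be $j$. This gives a lift of $Z_\kappa$.

**Case 3: $F$ contains $K_4$.** Take a shortest path from $x$ to this clique, ending at $c$. Let $k_1,k_2,k_3$ be the other clique vertices. Form $\Gamma$ from two copies of $F$, glued along the edge $k_1k_2$. Put $u=k_1$ and $b=k_2$, and let $a,v$ be the two copies of $k_3$. Let $Z=uabv$.

For each of the two copies, $\chi_\kappa$ says that the path from $u$ through $c$ to $x$ has a lift starting here, whose last node has a $q$-successor of role $y$.

Condition (T1) is clear. For (T2), tracking gives two triangles through $\tilde u$, colored $u_\kappa a_\kappa b_\kappa$ and $u_\kappa v_\kappa b_\kappa$. By (U), their $b_\kappa$-nodes coincide. This gives a lift of $Z_\kappa$.

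**Case 4: none of the above holds.** Since the pattern is not tame, $x$ and $y$ are distinct and non-adjacent. No cycle contains both, as Cases 1 and 2 fail. By Menger's theorem, some vertex $m$ separates them.

Write $F=F_1\cup F_2$, where the two parts meet only in $m$, with $x\in F_1$ and $y\in F_2$. Fix a path from $x$ to $y$, and write it as $P_1,m,P_2$.

Glue two copies of $F$ along $P_1$ and along $P_2$. Let $a,v$ be the two copies of $m$. Let $u$ be the last vertex of $P_1$, and $b$ the first vertex of $P_2$. We still call the glued roots $x,y$. At each $w\in\{a,v\}$, attach a further copy of $F$ by identifying its vertex $m$ with $w$. Call its roots $x^w,y^w$. This defines $\Gamma$, with $Z=uabv$. The shared vertices are $a$ and those of $P_2$.

Omitting the subscript $\kappa$, the test says:

1. The path $P_1$ lifts backward from here to a node $\tilde x$, which satisfies
$$\Diamond_q\,y^a\ \wedge\ \Diamond_q\,y^v\ \wedge\ \neg\Diamond_q^{\ge2}\,y. \tag{6}$$
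2. For each $w\in\{a,v\}$, consider the path from $u$ to $w$ and then back along the attached copy of $P_1$ to $x^w$. It has a lift starting here, whose last node satisfies $\Diamond_q\,y$.

For (T2), let $\tilde a,\tilde v$ be the unique neighbors of $\tilde u$ colored $a,v$. Fix $w\in\{a,v\}$.

By item 1, there is a section $\sigma_1$ through $\tilde x$ and a $y^w$-node. Tracking along $P_1$ shows that it passes through $\tilde u$. Tracking back from $y^w$ shows that $\sigma_1(m)$ has color $w$. Hence $\sigma_1(m)=\tilde w$.

By item 2, there is a section $\sigma_2$ through the last node of the lifted path and a $y$-node $t_w$. Tracking from $x^w$ gives $\sigma_2(m)=\tilde w$. Tracking back from $t_w$ shows that $\sigma_2$ maps $P_2$ to a lift of the shared path $P_2$. Its first node $b_w$ is adjacent to $\tilde w$.

Combining $\sigma_1$ on $F_1$ with $\sigma_2$ on $F_2$ proves $q(\tilde x,t_w)$. By (6), $t_a=t_v$. By (U) along $P_2$, we get $b_a=b_v$. Thus $\tilde u,\tilde a,b_a,\tilde v$ is a lift of $Z_\kappa$.

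For (T1), all positive requirements are witnessed inside the copy of $\Gamma_\kappa$ containing the rung. It remains to check the last conjunct of (6). By tracking, a section through $\tilde x$ and a $y_\kappa$-node passes through the token $\tilde u$ and through a lift of $P_2$ starting at an $O_j$-node.

Its node of role $m$ is adjacent to $\tilde u$, so it is the owner of $\tilde u$ or a matched partner of $\tilde u$. The partner in the other direction has no $O_j$-neighbor. The owner and the $\kappa$-partner have the same unique $O_j$-neighbor. So the start of the lift is determined, and by (U) so is its end. ∎

Lemmas A.3 and A.4 together prove **Lemma 5.1**.

**Proof of Theorem 5.1.** If (3) holds, then Theorems 3.1, 4.1 and 4.2 give (1), (2), (4) and the complexity bounds.

Suppose that (3) fails. Halting of two-counter machines from zero counters is undecidable (Minsky, 1967). Lemma 5.1 therefore refutes (1). It also refutes (2), since an unsatisfiable formula is captured by a constant network.

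If (4) held, we could replace the single formula $\gamma$ by a fixed equivalent $\gamma'\in\mathrm{GML}[\triangle]$. Theorem 4.1, applied to $\gamma'\wedge\mu_M$, would then decide halting. So (4) fails too. ∎

**Proof of Corollary 5.1.** By Proposition 1, both problems are interreducible with equivalence of $\mathrm{GML}[\mathcal F]$ formulas, and hence with unsatisfiability. ∎

### A.4 PROOFS OF THE ROLE OF READOUT AND COUNTING

**Proof of Theorem 6.1.** For $l=2$, both readings give $\triangle$. For walks, $W_3=E$ on undirected graphs. Theorem 4.1 thus gives the decidable cases.

For the other cases we use the following gadgets, with only $a,b$ shared.

- *Simple paths, $l\ge3$.* Let $\Gamma$ be the cycle $uabv$. The formula $\chi_\kappa$ asks for a $v_\kappa$-neighbor that is also reached by a simple path of length 3.
- *Walks, $l\ge4$.* Let $\Gamma$ be the cycle $uabvw$, and let $\chi_\kappa=\Diamond_{W_4}w_\kappa$.

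We remove the global modality with a spy point (Blackburn & Seligman, 1995), enforced by triangles. Add a color *hub*. Hubs are adjacent only to owners, and (U) does not restrict the neighbors of a hub. Our local formula says that the current node $s$ is a hub and has a neighbor as in (M1). At every node within distance 6 of $s$, it also imposes:

- the conditions of $\gamma$, with hubs allowed as just described, and (M2) and (M3);
- that each owner has exactly one hub neighbor;
- that each edge between owners lies on a triangle.

If $M$ halts, its standard graph, with one hub joined to all owners, is a model.

Conversely, consider any model. The only color adjacent to both $O_k$ and $O_{k+1}$ is the hub color. So if an owner is adjacent to $s$, its successor is too. All owners of the run are therefore at distance 1 from $s$. The rungs at their tokens, and the witnesses of the tests on these rungs, lie within distance 5. It remains to show that these rungs are closed.

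For simple paths, let $\tilde u,p,p',\tilde v$ be the witness. By (U) and simplicity, $p$ has color $O_i$ or $T_{2i-j}$, and $p'$ has color $O_j$ or $T_{2j-i}$. Among these choices only $O_i,O_j$ are adjacent. So the rung is closed.

For walks, a closed walk of length 5 through a $w_\kappa$-node stays within distance 2 of that node, so it avoids hubs. Its image in the 5-cycle $\Gamma$ must go once around. It is therefore a lift of $Z_\kappa$, and it contains the rung by (U).

The argument of Lemma A.3 now shows that $M$ halts. ∎

**Proof of Theorem 6.2.** Let $\Gamma$ be the cycle $uabv$ with the diagonal $ub$, and let only $a,b$ be shared. Let $\chi_\kappa$ ask for a $b_\kappa$-neighbor along an edge that lies on at least two triangles. Condition (T1) is clear.

The common neighbors of $T_i$ and $O_j$ in $Q$ are exactly $O_i$ and $T_j$. A token has at most one neighbor of each color, so the two triangles use one of each. This proves (T2), and Lemma A.3 applies. ∎
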